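\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatname{algorithm}{Auction}
\renewcommand\qedsymbol{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sm}{\setminus}

\title{The Tiered Clinching Auction:\\ A Short Analysis by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goods such as carbon offsets come in tiers of quality, and a buyer may care only that a minimum standard is met. Davis, Totschnig and Vetta designed an ascending auction for such buyers. They showed that, for decreasing marginal valuations and sincere bidding, it is efficient and charges VCG prices. We give a short, self-contained proof of this result. It rests on one identity for the amount by which demand falls short of supply at a given price. Summed over all prices, the identity gives efficiency when applied to all the bidders, and VCG prices when applied to all the bidders but one. Ex-post incentive compatibility follows. We assume integer valuations, as in the original analysis. We also allow ties, provided that simultaneous reductions in demand are processed one bidder at a time.
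\end{abstract}

\section{Introduction}
An ascending auction lets bidders discover prices gradually, but its outcome is harder to analyse than that of a sealed-bid auction. One must show that a sequence of local decisions adds up to an optimal allocation, and that the prices collected along the way add up to the Vickrey--Clarke--Groves (VCG) payments.

This paper concerns the \emph{tiered clinching auction} of Davis, Totschnig and Vetta~\cite{DTV}, which was proposed for voluntary carbon offset markets. We show that both properties can be checked one price at a time, by counting items.

\subsection{Background: Clinching Auctions and their Analysis}
Clinching was introduced by Ausubel~\cite{Ausubel} for identical items. Davis et al.~\cite{DTV} apply his rule in a chain of nested submarkets. To prove efficiency, they first show that a greedy algorithm is optimal. They then characterize the marginal valuations it selects, called high valuations, and show that this set is preserved by a recursive form of the auction. To obtain the VCG payments, they match each price with a valuation that becomes high when the winner is removed.

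Bikhchandani et al.~\cite{BVSV} gave an ascending VCG auction for selling a base of a matroid, and Peis and Rieken~\cite{PR} found a much shorter analysis of it. That analysis uses three lemmas on cocircuits to build optimal bases, with and without each bidder, along the sequence of minors generated by the auction. It is the simplest earlier argument of this kind that we know. To use it here, one must also encode the tiers as a matroid and identify the clinching rule with the cocircuit rule. Our proof is specific to tiers. In return, it needs no matroid theory, greedy algorithm or exchange argument, and it never asks which valuation set a price.

Two of our ingredients have clear precedents. The first is to write welfare as a sum over price levels, a standard device in matroid optimization. Janson and Sorkin~\cite[Section~5]{JS} use it to express sealed-bid VCG payments, for agents who own one element each, as integrals of rank differences. The second comes from the polyhedral clinching auction of Goel et al.~\cite[Section~3]{GMP}, for bidders with linear valuations and budgets. They compute each clinch as a difference of ranks in a residual polymatroid, and they show that clinched quantities plus residual demands can always absorb the supply. Lemma~\ref{lem:invariant} is the tiered counterpart of these facts. Our main step, Lemma~\ref{lem:identity}, joins the two ingredients.

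\subsection{The Model}
We use the model of~\cite{DTV}. Tier $t\in\{1,\dots,L\}$ contains $q_t$ items, and higher tiers are of better quality. Put $Q_t=q_1+\dots+q_t$ and $q=Q_L$. Bidder $i\in\{1,\dots,n\}$ finds an item \emph{acceptable} if its tier is at least $\ell(i)$, and other items are worthless to her. Her value for $k$ acceptable items is $v_i(k)=u_i(1)+\dots+u_i(k)$, where the marginal valuations $u_i(1)\ge\dots\ge u_i(q)\ge0$ are integers. Her utility is her value minus her payment.

At each price $p=0,1,2,\dots$ she reports a demand $D_i(p)\in\{0,\dots,q\}$, which may not increase with $p$. She bids \emph{sincerely} if $D_i(p)=|\{k:u_i(k)>p\}|$.

Let $W$ be the maximum total value, or \emph{welfare}, of an assignment of the items. An assignment is \emph{efficient} if it attains $W$. Let $W_{-i}$ be the maximum welfare without bidder $i$. If an efficient assignment gives $x_j$ acceptable items to each bidder $j$, then the \emph{VCG payment} of $i$ is $W_{-i}-\sum_{j\ne i}v_j(x_j)$. Equivalently, it is the payment that leaves her with utility $W-W_{-i}$.

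We add a dummy bidder $0$, of tier $1$, whose valuations and demands are zero. Any items she wins stay with the seller. Let $N=\{0,\dots,n\}$ and $N_t=\{i\in N:\ell(i)\le t\}$. \emph{Submarket} $t$ consists of the bidders $N_t$ and the $Q_t$ items of tier at most $t$. We include the empty submarket, with $N_0=\emptyset$ and $Q_0=0$.

For a vector $z$ indexed by $N$ and a set $S\subseteq N$, write $z(S)=\sum_{i\in S}z_i$. Let $z|_S$ be $z$ with its entries outside $S$ set to zero. We abbreviate $S\sm\{i\}$ to $S-i$, and $z|_{N-i}$ to $z_{-i}$.

\subsection{Results and Overview}
Section~\ref{sec:ausubel} explains the idea for a single tier. In Section~\ref{sec:tiered} we describe the tiered auction and prove the counting identity. We deduce that, under sincere bidding, the auction is efficient (Section~\ref{sec:efficient}) and charges VCG payments (Section~\ref{sec:vcg}). Ex-post incentive compatibility follows in Section~\ref{sec:incentives}. The proofs use no outside results. Appendix~\ref{app} checks that our description of the auction covers both formulations in~\cite{DTV}.

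\section{Ausubel's Clinching Auction Revisited}\label{sec:ausubel}
As motivation, suppose that the $q$ items are identical, and let $d$ be the vector of sincere demands at price $p$. While Ausubel's auction is running, bidder $i$ holds the $C_i=\max\{q-d(N-i),0\}$ items that her rivals do not want. Hence
\[
\min\{C_i,d_i\}=\min\{q,d(N)\}-\min\{q,d(N-i)\}.
\]
The left side counts the items that she bought for at most $p$ and values above $p$. It is the layer of her utility between $p$ and $p+1$. The two terms on the right are the corresponding layers of $W$ and $W_{-i}$. So the VCG equation holds separately in each layer. We will prove that the same is true with tiers.

\section{The Tiered Clinching Auction Mechanism}\label{sec:tiered}
\subsection{Description of the Auction}
For each bidder $i$, the auctioneer stores a recorded demand $d_i$ and the number $C_i$ of items clinched so far. Following~\cite{DTV}, a bidder $i\in N_t$ may clinch in submarket $t$ if
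\begin{equation}\label{eq:test}
\sum_{j\in N_t-i}\max\{d_j-C_j,0\}\ <\ Q_t-C(N_t).
\end{equation}
The mechanism is shown in Auction~\ref{auction}. Our results hold however its choices of $i$ and $t$ are made.

\begin{algorithm}[h]
\caption{The Tiered Clinching Auction}\label{auction}
\begin{algorithmic}[1]
\State Set $C\gets0$, $d_0\gets q$, and $d_i\gets D_i(0)$ for $i=1,\dots,n$.
\For{$p=0,1,2,\dots$} \Comment{round $p$}
  \Repeat
    \If{\eqref{eq:test} holds for some $t$ and some $i\in N_t$}
      \State Sell $i$ an acceptable item of the lowest available tier, at price $p$.
      \State $C_i\gets C_i+1$
    \ElsIf{$d_i>D_i(p)$ for some $i$}
      \State $d_i\gets D_i(p)$ for one such $i$.
    \EndIf
  \Until{neither case applies}
  \State Stop if $C(N)=q$.
\EndFor
\end{algorithmic}
\end{algorithm}

Davis et al.\ assume that there are no ties, and that initial demand is at least the supply in every submarket. We remove the first assumption by recording reductions one bidder at a time, much as in~\cite{BVSV,PR}. We remove the second by starting with $d_0=q$. Under their assumptions, neither convention has any effect.

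The vectors $C$ and $d$ do not depend on which items are handed out. We therefore study these vectors first, and check in Lemma~\ref{lem:feasible} that an acceptable item is always available. For the analysis we also ignore the stopping rule and let the clock run forever. The same lemma shows that this adds no sales.

\subsection{Characterizing the Clinched Quantities}
A bidder's demand can fall below the number of items she has already clinched. So we define her \emph{effective demand} to be
\[
y_i=\max\{d_i,C_i\}.
\]
Since $\max\{d_j-C_j,0\}=y_j-C_j$, the clinching condition~\eqref{eq:test} reads
\begin{equation}\label{eq:test2}
C_i<Q_t-y(N_t-i).
\end{equation}

\begin{definition}
The \emph{shortfall} of a vector $z\ge0$ is $\displaystyle\sigma(z)=\max_{0\le t\le L}\bigl(Q_t-z(N_t)\bigr)$.
\end{definition}
Note that $0\le\sigma(z)\le q$ and $\sigma(0)=q$. The next two lemmas do not require sincere bidding.

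\begin{lemma}\label{lem:invariant}
Throughout the auction, $y$ never increases, $y(N_t)\ge Q_t$ for all $t$, and bidder $i$ clinches only when $C_i<d_i$. At the end of each round, $C_i=\sigma(y_{-i})$ for all $i$.
\end{lemma}
\begin{proof}
The inequalities $y(N_t)\ge Q_t$ hold at the start, as $y_0=q$. Suppose that they hold before some step. If $i$ clinches, then \eqref{eq:test2} gives $C_i<y_i$. So $C_i<d_i$, and the clinch leaves $y$ unchanged. If instead $d_i$ is lowered, then \eqref{eq:test2} fails, so $C_i+y(N_t-i)\ge Q_t$ whenever $i\in N_t$. Only $y_i$ can fall, and it stays at least $C_i$. Thus the inequalities persist.

In particular, \eqref{eq:test2} never holds with $i\notin N_t$. So $i$ can clinch exactly when $C_i<\sigma(y_{-i})$. The non-negative integer $\sigma(y_{-i})$ never decreases. Hence $C_i$ never exceeds it, and equals it at the end of a round.
\end{proof}

We now pass from the effective demands to the reported ones.

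\begin{lemma}\label{lem:identity}
At the end of each round, every set $S\subseteq N$ satisfies
\[
\sigma(d|_S)=\sigma(y|_S)+y(S)-d(S).
\]
\end{lemma}
\begin{proof}
Call $t$ \emph{tight} if $y(N_t)=Q_t$. Let $s$ be the largest index $t$ that maximizes
\[
Q_t-y(N_t\cap S)\ =\ y(N_t\sm S)-\bigl[y(N_t)-Q_t\bigr].
\]
On the right, the first term is non-decreasing in $t$. The bracket is non-negative, and it vanishes when $t$ is tight. A tight $t>s$ would thus be another maximizer, so every tight $t$ is at most $s$.

Suppose that $y_j>d_j$. Then $y_j=C_j>0$, so Lemma~\ref{lem:invariant} gives a $t$ with $y_j=Q_t-y(N_t-j)>0$. As $y(N_t)\ge Q_t$, we must have $j\in N_t$, and then $t$ is tight. Hence the non-negative vector $y-d$ vanishes outside $N_s$. It follows that $t=s$ maximizes both terms on the right of
\[
Q_t-d(N_t\cap S)\ =\ \bigl[Q_t-y(N_t\cap S)\bigr]+(y-d)(N_t\cap S).
\]
Their maxima are $\sigma(y|_S)$ and $y(S)-d(S)$.
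\end{proof}

We need two cases. For $S=N$ we have $\sigma(y)=0$, and for $S=N-i$ we have $\sigma(y_{-i})=C_i$. Thus, at the end of each round,
\begin{align}
\sigma(d)&=y(N)-d(N),\label{eq:all}\\
\sigma(d_{-i})-\sigma(d)&=C_i+d_i-y_i=\min\{C_i,d_i\}.\label{eq:one}
\end{align}
Equation~\eqref{eq:all} will give efficiency, and equation~\eqref{eq:one} will give the payments.

\begin{example}
$\blacktriangleright$ Let $q_1=1$ and $q_2=2$. Red and Blue are in tier 1 and want one item each, at values $2$ and $1$. Green and White are in tier 2. Green has marginal valuations $5$ and $3$, and White wants one item, at value $4$. The table shows the end of each round, with the bidders listed in this order.
\[
\begin{array}{c|ccc|cc}
p&d&C&y&\sigma(d)&\sigma(d_{-\mathrm{Green}})\\\hline
0&(1,1,2,1)&(0,0,0,0)&(1,1,2,1)&0&0\\
1&(1,0,2,1)&(1,0,1,0)&(1,0,2,1)&0&1\\
2&(0,0,2,1)&(1,0,1,0)&(1,0,2,1)&1&2\\
3&(0,0,1,1)&(1,0,1,1)&(1,0,1,1)&1&2\\
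4&(0,0,1,0)&(1,0,1,1)&(1,0,1,1)&2&3\\
5&(0,0,0,0)&(1,0,1,1)&(1,0,1,1)&3&3
\end{array}
\]
The numbers $q-\sigma(d)$ add up to the welfare, $2+5+4=11$. The differences between the last two columns add up to Green's utility, $5-1=4$. \hfill$\blacktriangleleft$
\end{example}

\section{The Tiered Clinching Auction is Efficient}\label{sec:efficient}
Assume that bidding is sincere. At a sufficiently high price $d=0$, so $C=y$, and nothing changes afterwards. Call this final vector $x$. Since $C$ only rises and $y$ only falls,
\begin{equation}\label{eq:sandwich}
C\le x\le y\qquad\text{at all times.}
\end{equation}

\begin{lemma}\label{lem:feasible}
Under sincere bidding, $x(N)=q$, and an acceptable item is available at every clinch.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:all} with $d=0$ gives $x(N)=q$. Lemma~\ref{lem:invariant} gives $x(N_t)\ge Q_t$, so $x(N\sm N_t)\le q-Q_t$ for all $t$.

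Consider the first clinch, say by bidder $i$, for which no acceptable item remains. Let $t<\ell(i)$ be the highest tier with an unsold item, or $t=0$ if there is none. All $q-Q_t$ items above tier $t$ have been sold. None went to a bidder in $N_t$, who would have been given an item of tier at most $t$. Counting the present clinch, we get $x(N\sm N_t)>q-Q_t$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:efficient}
Under sincere bidding, the tiered clinching auction outputs an efficient assignment. Moreover,
\begin{equation}\label{eq:welfare}
W=\sum_{p\ge0}\bigl(q-\sigma(D(p))\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Take any assignment, and let $z_i$ be the number of acceptable items it gives to $i$. Exactly $\min\{z_i,D_i(p)\}$ of her first $z_i$ marginal valuations exceed $p$. So the welfare of the assignment is
\[
\sum_{p\ge0}\ \sum_{i\in N}\min\{z_i,D_i(p)\}.
\]
Fix $p$ and consider the end of round $p$, when $d=D(p)$. Bidders outside $N_t$ accept only the $q-Q_t$ items above tier $t$. Therefore
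\[
\sum_{i\in N}\min\{z_i,d_i\}\ \le\ \min_{0\le t\le L}\bigl(d(N_t)+q-Q_t\bigr)\ =\ q-\sigma(d).
\]
The auction attains this bound. Indeed, \eqref{eq:sandwich} gives $\max\{x_i,d_i\}=y_i$, so by Lemma~\ref{lem:feasible} and~\eqref{eq:all},
\[
\sum_{i\in N}\min\{x_i,d_i\}\ =\ x(N)+d(N)-y(N)\ =\ q-\sigma(d).
\]
Summing over $p$ proves both claims.
\end{proof}

Nothing happens at a positive price at which no demand changes. If the clock jumps directly to the next reduction in demand, then there are at most $nq+1$ rounds and exactly $q$ clinches. So the number of operations is polynomial in $n$, $L$ and $q$.

\section{VCG Payments}\label{sec:vcg}
We now split a bidder's utility into layers in the same way.

\begin{theorem}\label{thm:vcg}
Under sincere bidding, the tiered clinching auction charges every bidder her VCG payment.
\end{theorem}
\begin{proof}
Let $C_i(p)$ be the value of $C_i$ at the end of round $p$, and let $p_k$ be the price of bidder $i$'s $k$th item. We have $p_k\le u_i(k)$. This is clear if $p_k=0$. Otherwise, Lemma~\ref{lem:invariant} gives $k\le d_i\le D_i(p_k-1)$ at the time of the clinch, so $u_i(k)>p_k-1$.

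Thus $u_i(k)-p_k$ counts the integers $p$ with $p_k\le p<u_i(k)$. These are the prices at which $k\le C_i(p)$ and $k\le D_i(p)$. Summing over $k\le x_i$ and using~\eqref{eq:one}, her utility is
\[
\sum_{p\ge0}\min\{C_i(p),D_i(p)\}
\ =\ \sum_{p\ge0}\bigl(\sigma(D(p)_{-i})-\sigma(D(p))\bigr)
\ =\ W-W_{-i}.
\]
The last step applies \eqref{eq:welfare} to the given instance and to the instance in which $u_i$ is replaced by zero.
\end{proof}

\section{Incentives in the Tiered Clinching Auction}\label{sec:incentives}
An auction is \emph{ex-post incentive compatible} if, for every profile of tiers and valuations, sincere bidding is a best response to sincere bidding by the others. We use the standard observation that any deviation imitates some valuation; see, for example,~\cite{BVSV}. A deviation can create ties even when the true valuations are distinct. It therefore matters here that Auction~\ref{auction} has a rule for ties, and that Theorem~\ref{thm:vcg} allows them.

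\begin{theorem}
Auction~\ref{auction} is ex-post incentive compatible. This remains true if a bidder may misreport her tier.
\end{theorem}
\begin{proof}
Let bidder $i$ declare any tier and follow any strategy, while the others bid sincerely. Let $P$ be a price at which all their demands are zero. At the end of round $P$, Lemma~\ref{lem:identity} with $S=N-i$ reads $q=C_i+C(N-i)$. So the auction stops by then.

Let $D_i'(p)$ be the demands that she actually reported, extended by zero after the last round. These are the sincere demands of the valuation $u_i'(k)=\min\{p:D_i'(p)<k\}$. Apply Theorem~\ref{thm:vcg} with this valuation and her declared tier. It shows that she pays $W_{-i}$ minus the total value received by the others. Her true utility is therefore the true welfare of the resulting assignment minus $W_{-i}$. This is at most $W-W_{-i}$, which sincere bidding gives her.
\end{proof}

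Suppose instead that bidders observe only the price, and that every strategy must eventually reach zero demand. Then each opponent's strategy is the sincere strategy of some fixed valuation, so sincere bidding is weakly dominant. We do not treat the closing remark of~\cite{DTV} on iterated elimination under full bid information.

\appendix
\section{The Iterative and Recursive Formulations}\label{app}
We check that both formulations in~\cite{DTV} produce the sales of some run of Auction~\ref{auction}. None of the proofs above depends on this. As in~\cite{DTV}, assume that bidding is sincere, that the positive marginal valuations are distinct, and that demand at price zero is at least $Q_t$ in each submarket $t$.

Nobody can then clinch in the initial state. So the first step sets $d_0=0$, and by Lemma~\ref{lem:invariant} the dummy never clinches. At each positive price at most one demand changes, by one unit. Thus every clinch takes place with $d=D(p)$, as in~\cite{DTV}.

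\paragraph{The iterative formulation.}
This makes one pass through the pairs $(t,i)$ in each round. Clinching leaves $y$ unchanged, so a failed test~\eqref{eq:test2} stays failed during the pass. At a positive price each bidder can clinch at most once, because $\sigma(y_{-i})$ rises by at most one. At price zero we read a successful test as being repeated until it fails, as it is in the recursive formulation. (Otherwise a lone bidder who wants both of two identical items would receive only one.) So one pass finds every clinch.

This formulation stops when $d(N\sm N_t)\le q-Q_t$ for all $t$. At that point $\sigma(d)\le q-d(N)$, so $y(N)\le q$ by~\eqref{eq:all}. Hence $C_i\ge q-y(N-i)\ge y_i$ for every $i$. Thus $C=y=x$, and no sale is lost by stopping.

\paragraph{The recursive formulation.}
This replaces the right side of~\eqref{eq:test} by the number $R_t$ of unsold items of tier at most $t$. Only bidders in $N_t$ receive such items, so $R_t\ge Q_t-C(N_t)$, and our test implies theirs. Equality holds if tier $t$ has an unsold item, since then no bidder in $N_t$ has been given an item above tier $t$.

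Conversely, suppose that $i$ passes their test in submarket $t$. Then $R_t>0$. Let $s\le t$ be the highest tier up to $t$ with an unsold item. We have
\[
\sum_{j\in N_s-i}(y_j-C_j)\ <\ R_t\ =\ R_s\ =\ Q_s-C(N_s).
\]
If $i\notin N_s$, this says that $y(N_s)<Q_s$, contrary to Lemma~\ref{lem:invariant}. So $i\in N_s$, and $i$ passes our test in submarket $s$. The two tests therefore allow the same bidders to clinch at every step.

\end{document}
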